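# Bisimulation Metrics for Infinite Markov Decision Processes without Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the theorem of Ferns, Panangaden and Precup that a Markov decision process (MDP) on a complete separable metric space, with continuous parameters, has a fixed point metric whose kernel is bisimulation. The hypotheses and conclusions are unchanged. A single lemma, proved directly from Lusin's theorem, takes the place of Kantorovich-Rubinstein duality, and neither couplings nor lattice theory are needed. We also recover the stability of the metric and the bound on the optimal value function.

## 1 Introduction

Markov decision processes (MDPs) model an agent that collects rewards while acting in a random environment (Puterman, 1994). When the state space is large or continuous, one would like to merge states that behave alike and solve the smaller problem that results. The exact notion of behaving alike is bisimulation, defined for probabilistic systems by Larsen and Skou (1991) and for MDPs by Givan, Dean and Greig (2003).

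An arbitrarily small change in the model can destroy bisimilarity, so a distance between states is more useful than an equivalence. Such distances were developed for labelled Markov processes (Desharnais et al., 1999; van Breugel & Worrell, 2001) and then for finite MDPs (Ferns et al., 2004). Ferns, Panangaden and Precup (2005) treated continuous state spaces. Their main theorem says that a certain operator on lower semicontinuous semimetrics, built from the Kantorovich distance, has a least fixed point, and that this fixed point vanishes exactly on bisimilar pairs. A journal treatment followed (Ferns et al., 2011, theorem 3.12).

The deep ingredient in their argument is the Kantorovich-Rubinstein theorem for lower semicontinuous costs, which equates a supremum over test functions with an infimum over couplings. They invoke it to show that the operator preserves lower semicontinuity, and again to show that it is a contraction. The usual proof of that theorem combines a minimax principle on compact spaces with two rounds of approximation and Prokhorov's theorem (Villani, 2003, chapter 1).

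Later work also goes through couplings. Ferns and Precup (2014) express the metric as the value function of an optimally coupled MDP. Luckhardt, Beohar and Kupke (2025) construct it on the wider class of analytic spaces, using the Banach-Alaoglu theorem and Sion's minimax theorem. Chen, Clerc and Panangaden (2025) use duality and Sion's theorem for a continuous time analogue.

In this paper we show that couplings are unnecessary. The Kantorovich distance tests two measures against one function. We prove directly that its value is the same if each measure is given its own test function, and that these two functions may then be taken continuous. Lower semicontinuity, contraction and the description of the kernel each follow in a few lines.

The ingredients have a history. Pairs of test functions are Kantorovich's dual variables, and the statement of our lemma 3.1 is a known consequence of duality. The formula that turns a pair into one function is McShane's (1934), and is the standard last step in proving the Kantorovich-Rubinstein theorem. Wild and Schröder (2022, section 5) use pairs for behavioural distances on plain sets, where measurability and semicontinuity do not arise. From Ferns et al. (2005) we keep the device of minimizing over a compact set to obtain a measurable function, the use of Banach's theorem, identity (1) below, and the arguments for proposition 4.3 and theorem 5.1. Our contribution is the short proof of lemma 3.1 and the observation that it carries the whole construction.

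Section 2 fixes notation and states the textbook facts we use. Sections 3 and 4 contain the proof, and section 5 derives the value function bound. Section 6 shows by example why two functions are needed; the example also refutes an auxiliary identity used in the original proof. Section 7 concludes.

## 2 Background

### 2.1 Markov Decision Processes

Throughout, $(S,\rho)$ is a complete separable metric space with Borel sigma algebra $\Sigma$, and $A$ is a finite set of actions. An MDP assigns to each state $s$ and action $a$ a reward $r_s^a\in\mathbb R$ and a probability measure $P_s^a$ on $\Sigma$. We write $P(f)$ for $\int f\,dP$ and $\mathbb I_X$ for the indicator function of $X$. The assumptions are those of Ferns et al. (2005):

1. The constant $B=\sup_{s,s',a}|r_s^a-r_{s'}^a|$ is finite.
2. Each map $s\mapsto r_s^a$ is continuous.
3. Each map $s\mapsto P_s^a(f)$, with $f$ bounded and continuous, is continuous.

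For a discount factor $\gamma\in(0,1)$, the optimal value function $V^*$ is the uniform limit of the bounded continuous functions
$$V_0=0,\qquad V_{n+1}(s)=\max_{a\in A}\big(r_s^a+\gamma P_s^a(V_n)\big)$$
(Puterman, 1994, chapter 6).

### 2.2 Bisimulation

For a binary relation $R$ on $S$, let $\Sigma(R)$ consist of the measurable sets that are unions of classes of the equivalence relation generated by $R$.

**Definition 2.1.** The relation $\mathcal F(R)$ holds between $s$ and $s'$ when, for every action $a$, we have $r_s^a=r_{s'}^a$ and the measures $P_s^a$ and $P_{s'}^a$ agree on $\Sigma(R)$. *Bisimulation* is the largest relation $R$ with $\mathcal F(R)=R$.

Enlarging $R$ shrinks $\Sigma(R)$, so $\mathcal F$ is monotone. The existence of a largest fixed point will come out of our proof.

### 2.3 Metrics

A *semimetric* is a symmetric function $h:S\times S\to[0,\infty)$ that vanishes on the diagonal and satisfies the triangle inequality. Its *kernel* is the equivalence relation $Rel(h)=\{(x,y):h(x,y)=0\}$. A real function $g$ is *lower semicontinuous* (lsc) if every set $\{g\le t\}$ is closed. Sums, suprema and uniform limits of lsc functions are lsc, and an lsc function attains its minimum on any nonempty compact set.

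Fix $c\in(0,1)$, put $\alpha=B/(1-c)$, and let $\mathcal M$ be the set of semimetrics that are lsc on $S\times S$ and bounded by $\alpha$. This set contains $0$ and is closed under uniform limits, so it is a complete metric space in the uniform norm $\|\cdot\|$.

Besides Banach's fixed point theorem, we use only the following standard facts.

**Theorem 2.2.** *Let $\mu$ be a finite measure on $\Sigma$.*

*(i) For $X\in\Sigma$, $\mu(X)$ is the supremum of $\mu(K)$ over compact $K\subseteq X$.*

*(ii) Given measurable $u,v:S\to[0,m]$ and $\epsilon>0$, there are a compact set $K$ with $\mu(S\setminus K)<\epsilon$ and continuous functions $\bar u,\bar v:S\to[0,m]$ that agree with $u,v$ on $K$.*

Part (i) is inner regularity. Part (ii) is Lusin's theorem followed by Tietze extension (Kechris, 1995, theorems 17.11, 17.12 and 1.3).

## 3 Probability Metrics

In this section $h$ and $h'$ are bounded lsc semimetrics, and $P$ and $Q$ are probability measures on $\Sigma$. Call two bounded measurable functions $(u,v)$ an *$h$-pair* if
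$$u(x)-v(y)\le h(x,y)\qquad\text{for all }x,y\in S.$$
Let $Lip(h)$ be the set of $f$ for which $(f,f)$ is an $h$-pair. The Kantorovich distance is
$$T_K(h)(P,Q)=\sup_{f\in Lip(h)}\big(P(f)-Q(f)\big).$$
Since $Lip(h)$ is closed under negation, this is also the supremum of $|P(f)-Q(f)|$, so $T_K(h)$ is a semimetric. It is at most $\|h\|$, because adding a constant moves any $f\in Lip(h)$ into the range $[0,\|h\|]$.

**Lemma 3.1.** *$T_K(h)(P,Q)$ is the supremum of $P(u)-Q(v)$ over all $h$-pairs, and also over all continuous $h$-pairs.*

*Proof.* It suffices to replace an arbitrary $h$-pair $(u,v)$, at arbitrarily small loss, first by a pair $(f,f)$ and then by a continuous pair. After adding a common constant, we have $0\le u,v\le m$ for some $m$. Let $0<\epsilon<1$, and take $K,\bar u,\bar v$ from theorem 2.2(ii) with $\mu=P+Q$.

*One function.* Put
$$g(x)=\min_{y\in K}\big(v(y)+h(x,y)\big),\qquad f=\min(g,m).$$
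The expression being minimized is lsc on $S\times K$. So the minimum exists, and $\{g\le t\}$ is the projection to $S$ of a closed subset of $S\times K$. As $K$ is compact, this projection is closed. Hence $f$ is measurable, and $f\in Lip(h)$ by the triangle inequality. The pair condition gives $f\ge u$ everywhere, and the choice $y=x$ gives $f\le v$ on $K$. Therefore
$$P(f)-Q(f)\ge P(u)-Q(v)-m\epsilon.$$

*Two continuous functions.* The set
$$G=\{(x,y):\bar u(x)-\bar v(y)-\epsilon<h(x,y)\}$$
is open and contains the compact set $K\times K$. So for some $\delta>0$ it contains every $(x,y)$ with $\rho(x,K)<\delta$ and $\rho(y,K)<\delta$. Define the continuous functions
$$w=m\min\big(1,\rho(\cdot,K)/\delta\big),\qquad u'=\bar u-w-\epsilon,\qquad v'=\bar v+w.$$
The inequality $u'(x)-v'(y)\le h(x,y)$ holds on $G$ because $w\ge0$. It holds off $G$ because there $w(x)=m$ or $w(y)=m$, which makes the left side negative. Thus $(u',v')$ is an $h$-pair. The functions $u'+\epsilon$ and $v'$ equal $u$ and $v$ on $K$, and differ from them by at most $2m$ elsewhere. Therefore
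$$P(u')-Q(v')\ge P(u)-Q(v)-(2m+1)\epsilon.\qquad\square$$

Each property of $T_K$ that we need now comes from a choice of pair.

**Lemma 3.2.**

*(a) For each action $a$, the map $(s,s')\mapsto T_K(h)(P_s^a,P_{s'}^a)$ is lsc.*

*(b) $|T_K(h)(P,Q)-T_K(h')(P,Q)|\le\|h-h'\|$.*

*(c) $T_K(h)(P,Q)=0$ if and only if $P$ and $Q$ agree on $\Sigma(Rel(h))$.*

*Proof.* (a) By lemma 3.1, the map is the supremum of the functions $P_s^a(u)-P_{s'}^a(v)$ over continuous $h$-pairs. These functions are continuous by assumption 3.

(b) If $f\in Lip(h)$, then $(f-\|h-h'\|,\,f)$ is an $h'$-pair. Lemma 3.1 gives $T_K(h)(P,Q)-\|h-h'\|\le T_K(h')(P,Q)$, and we may exchange $h$ and $h'$.

(c) Suppose $T_K(h)(P,Q)=0$. Let $X\in\Sigma(Rel(h))$, and take compact sets $K\subseteq X$ and $L\subseteq S\setminus X$. The lsc function $h$ is positive on $K\times L$, hence at least some $\eta>0$ there. So $(\eta\mathbb I_K,\,\eta\mathbb I_{S\setminus L})$ is an $h$-pair, and lemma 3.1 gives $P(K)+Q(L)\le1$. Theorem 2.2(i) then yields $P(X)\le Q(X)$, and equality follows by symmetry.

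Conversely, suppose $P$ and $Q$ agree on $\Sigma(Rel(h))$. Any $f\in Lip(h)$ is constant on the classes of $Rel(h)$, so every set $\{f>t\}$ lies in $\Sigma(Rel(h))$. Hence $P(f)=Q(f)$. $\square$

## 4 Bisimulation Metrics

We can now prove theorem 4.1 of Ferns et al. (2005), together with uniqueness.

**Theorem 4.1.** *The formula*
$$F^c(h)(s,s')=\max_{a\in A}\big(|r_s^a-r_{s'}^a|+c\,T_K(h)(P_s^a,P_{s'}^a)\big)$$
*defines a map from $\mathcal M$ to $\mathcal M$. This map has a unique, and hence least, fixed point $d^c_{fix}$. The kernel of $d^c_{fix}$ is bisimulation.*

*Proof.* For $h\in\mathcal M$, the function $F^c(h)$ is a semimetric bounded by $B+c\alpha=\alpha$. It is lsc by assumption 2 and lemma 3.2(a), so it lies in $\mathcal M$. Lemma 3.2(b) gives
$$\|F^c(h)-F^c(h')\|\le c\,\|h-h'\|.$$
By Banach's theorem $F^c$ has a unique fixed point $d^c_{fix}$, the uniform limit of $h_n=(F^c)^n(0)$.

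Lemma 3.2(c) says that
$$Rel(F^c(h))=\mathcal F(Rel(h))\qquad\text{for all }h\in\mathcal M.\tag{1}$$
In particular $Rel(d^c_{fix})$ is a fixed point of $\mathcal F$. Let $R$ be any fixed point of $\mathcal F$. Then $R\subseteq S\times S=Rel(h_0)$, and $R\subseteq Rel(h_n)$ implies
$$R=\mathcal F(R)\subseteq\mathcal F(Rel(h_n))=Rel(h_{n+1}).$$
So every $h_n$ vanishes on $R$, and so does the limit. Thus $Rel(d^c_{fix})$ is the largest fixed point of $\mathcal F$. $\square$

This completes the proof of the main theorem. The accompanying estimates of Ferns et al. follow, with the same constants.

**Proposition 4.2.** *Every $h\in\mathcal M$ satisfies*
$$\|d^c_{fix}-(F^c)^n(h)\|\le\frac{c^n}{1-c}\,\|F^c(h)-h\|.$$
*If $F^c(h)\le h$, then $d^c_{fix}\le h$.*

*Proof.* The first claim is the error estimate in Banach's theorem. For the second, $F^c$ is monotone because $Lip(h)$ grows with $h$, so the iterates of $h$ decrease to $d^c_{fix}$. $\square$

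For the next statement, let $d_{TV}(P,Q)=\sup_{X\in\Sigma}|P(X)-Q(X)|$.

**Proposition 4.3.** *Let $d_1$ and $d_2$ be the metrics of theorem 4.1 for two MDPs $(r_1,P_1)$ and $(r_2,P_2)$ that satisfy assumptions 1-3 and share $S$, $A$ and $c$. Put*
$$B=\max(B_1,B_2),\qquad \Delta_r=\max_a\|r_1^a-r_2^a\|,\qquad \Delta_P=\sup_{a,s}d_{TV}(P_{1,s}^a,P_{2,s}^a).$$
*Then*
$$\|d_1-d_2\|\le\frac{2}{1-c}\,\Delta_r+\frac{2Bc}{(1-c)^2}\,\Delta_P.$$

*Proof.* Let $F_1,F_2$ be the two operators and let $\alpha=B/(1-c)$. In computing $T_K(d_2)$ we need only functions $f$ with values in $[0,\alpha]$. For these, integrating $f=\int_0^\alpha\mathbb I_{\{f>t\}}\,dt$ gives $|P_{1,s}^a(f)-P_{2,s}^a(f)|\le\alpha\Delta_P$. Together with lemma 3.2(b), this yields
$$\begin{aligned}
\|d_1-d_2\|&\le\|F_1(d_1)-F_1(d_2)\|+\|F_1(d_2)-F_2(d_2)\|\\
&\le c\,\|d_1-d_2\|+2\Delta_r+2c\alpha\Delta_P.
\end{aligned}$$
Rearranging gives the claim. $\square$

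## 5 Value Function Bounds

**Theorem 5.1.** *If $\gamma\le c$, then $|V^*(s)-V^*(s')|\le d^c_{fix}(s,s')$ for all states $s$ and $s'$.*

*Proof.* Write $d=d^c_{fix}$. Clearly $V_0\in Lip(d)$. If $V_n\in Lip(d)$, then
$$\begin{aligned}
V_{n+1}(s)-V_{n+1}(s')&\le\max_{a\in A}\big(|r_s^a-r_{s'}^a|+\gamma\,T_K(d)(P_s^a,P_{s'}^a)\big)\\
&\le F^c(d)(s,s')=d(s,s').
\end{aligned}$$
So every $V_n$ lies in $Lip(d)$, and so does the limit $V^*$. $\square$

## 6 Illustration

Lemma 3.1 lets us make the two test functions equal, or make them continuous. One might hope to do both at once. That is the left equality in display (1) of Ferns et al. (2005), which they invoke to obtain lower semicontinuity. The following example, which our proof does not depend on, shows that this equality can fail for an lsc semimetric.

Let $S=\ell^2$, with norm $|\cdot|$ and orthonormal basis $e_0,e_1,\dots$. For integers $n,k\ge2$ put
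$$x_{nk}=e_k/n,\qquad y_{nk}=(n+1/k)\,e_0,\qquad z_n=n\,e_0.$$
Let $E$ be the equivalence relation whose classes are the sets $\{x_{nk},y_{nk}\}$, the closed set $Z=\{z_2,z_3,\dots\}$, and singletons.

In a convergent sequence of pairs $(x_{nk},y_{nk})$, the second coordinate forces $n$ to be bounded, and the first then forces the sequence to be eventually constant. So these pairs form a closed set. The relation $E$ is the union of this set, its mirror image, $Z\times Z$ and the diagonal, and is therefore closed. Hence the function $h$ that is $0$ on $E$ and $1$ elsewhere is an lsc semimetric.

Let $P$ and $Q$ be the point masses at $0$ and $z_2$. Since $\mathbb I_{\{0\}}\in Lip(h)$, we have $T_K(h)(P,Q)=1$. But a continuous $f\in Lip(h)$ satisfies, for every $n$,
$$f(z_2)=f(z_n)=\lim_k f(y_{nk})=\lim_k f(x_{nk}).$$
As $|x_{nk}|=1/n$, letting $n\to\infty$ gives $f(z_2)=f(0)$. So the supremum of $P(f)-Q(f)$ over continuous $f\in Lip(h)$ is $0$.

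A continuous pair does attain the value $1$. Take
$$u(x)=\max(0,\,1-3|x|),\qquad v(y)=\min(1,\,|y-z_2|).$$
If $u(x)>v(y)$, then $|x|<1/3$ and $1<|y|<3$. Any other point equivalent to such an $x$ has norm greater than $3$, so $h(x,y)=1$. Thus $(u,v)$ is an $h$-pair, and $P(u)-Q(v)=1$.

The example leaves the theorem of Ferns et al. intact, since lemma 3.2(a) supplies the lower semicontinuity they need.

## 7 Conclusion

We have obtained the bisimulation metric, its kernel, its stability and the value function bound from one lemma about pairs of test functions. Completeness and separability of $S$ entered the proof of theorem 4.1 only through theorem 2.2. Finiteness of $A$ was not needed there, so that theorem holds for any nonempty action set once the maximum is read as a supremum. Duality remains useful for computing the metric by transportation algorithms, but the construction of the metric does not depend on it.
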